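\documentclass{amsart}
\usepackage{amsmath,amssymb,array,algorithm,algorithmic}
\title[Large Positive Weights and Exact Sizes]{Correlation Clustering with Large Positive Weights and Exact Size Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\renewcommand{\subset}{\subseteq}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\tv}{TV}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ZN}{\mathbb{Z}_N}
\newcommand{\st}{\colon\,}
\newcommand{\caze}[2]{\textbf{Case {#1}:} \textit{#2}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\begin{document}
\begin{abstract}
We study correlation clustering with size constraints when the positive weights are arbitrarily large and the negative weights either are bounded or satisfy the triangle inequality. For clusters of size at most $K$, we give a randomized polynomial-time $O(\log^{3/4}K)$-approximation. For any fixed number of clusters with prescribed sizes, we give an $O(\log^{3/4}n)$-approximation. No size constraint is violated. The best ratios in the literature are logarithmic, even for the special cases of $K$-edge separator, minimum bisection, and perfectly balanced $k$-partitioning.
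\end{abstract}
\maketitle

\section{Introduction}
In correlation clustering~\cite{BBC,ACN}, each pair $e$ of vertices from an $n$-element set $V$ has nonnegative weights $w^+_e$ and $w^-_e$. A partition of $V$ into clusters pays $w^+_e$ if it separates the pair and $w^-_e$ otherwise. The goal is to minimize the total payment. For arbitrary weights the best known ratio is $O(\log n)$~\cite{CGW,DEFI}.

Puleo and Milenkovic~\cite{PM} added hard and soft bounds on the cluster sizes. They obtained constant ratios when $w^+_e\le1$ and $w^+_e+w^-_e\ge1$ for all $e$, including ratio $5$ in the absence of size bounds. Bounded positive weights have since seen much progress, largely through the cluster linear program~\cite{clusterLP,GS}. Unweighted instances now admit ratio $1.7537+\epsilon$ under a size bound~\cite{Ma}, and ratio $2+\epsilon$ under must-link and cannot-link constraints~\cite{CX}.

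Large positive weights are less well understood. Puleo and Milenkovic asked whether a constant ratio is possible in the mirror image of their regime, with bounded negative weights and unbounded positive ones, and they expected a negative answer. They also recalled the question of Ailon, Charikar, and Newman~\cite{ACN} about instances in which $w^-$ satisfies the triangle inequality and nothing else is assumed. Both classes contain the LambdaCC problem for small $\lambda$, up to a change in the objective that is at most a constant factor. For that problem the standard linear program has integrality gap $\Omega(\log n)$~\cite{GVW}.

With size constraints, both classes also contain classical partitioning problems. Cutting a graph into pieces of at most $K$ vertices is the $K$-edge separator problem, for which Lee~\cite{Lee} gave ratio $O(\log K)$. Two clusters of equal size give minimum bisection. Feige and Krauthgamer~\cite{FK} found its first polylogarithmic approximation, and R\"acke~\cite{Racke08} reached $O(\log n)$. His method applies to any fixed number $k$ of parts with prescribed sizes. When $k$ is unrestricted, no finite ratio is possible unless $\mathrm{P}=\mathrm{NP}$~\cite{AR}. Better ratios are known if the sizes may be violated by a constant factor, namely $O(\sqrt{\log n})$ for two parts~\cite{ARV} and $O(\sqrt{\log n\log k})$ for $k$ parts~\cite{KNS,Bansal}.

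\section{Our Contributions}
We obtain sublogarithmic ratios for both classes of weights while obeying the size constraints exactly.
\begin{assumption}\label{asu:weights}
The weights $w^+_e\ge0$ are arbitrary, and one of the following holds:
\begin{itemize}
\item[(\textsc{m})] $w^-_e\le\tau$ and $w^+_e+w^-_e\ge1$ for all $e$, where $\tau\ge1$ is a constant;
\item[(\textsc{ti})] $w^-_{uz}\le w^-_{uv}+w^-_{vz}$ for all $u,v,z$.
\end{itemize}
\end{assumption}
In the \emph{size-bounded} problem, every cluster must have at most $K$ vertices, where $2\le K\le n$. We also allow the soft bound of~\cite{PM}: given $K'$ and numbers $\mu_v\ge0$, a vertex $v$ in a cluster $C$ pays an extra $\mu_v\max\{0,|C|-K'\}$.
\begin{theorem}\label{thm:bounded}
Under Assumption~\ref{asu:weights}, the size-bounded problem has a randomized polynomial-time $O(\log^{3/4}K)$-approximation algorithm.
\end{theorem}
\begin{theorem}\label{thm:exact}
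Under Assumption~\ref{asu:weights}, correlation clustering into $k\le\log n$ clusters of prescribed sizes has a randomized $O(\log^{3/4}n)$-approximation algorithm. Its running time is $n^{O(k)}$ times a polynomial in the input size, and its ratio does not depend on $k$.
\end{theorem}
Table~\ref{tab:ratios} compares these bounds with earlier ones. Each row is already an improvement when $w^-$ is constant.
\begin{table}
\centering
\begin{tabular}{l|c|c}
Constraint & Earlier ratio & This paper\\\hline
none & $O(\log n)$~\cite{CGW,DEFI} & $O(\log^{3/4}n)$\\
sizes at most $K$ & $O(\log K)$~\cite{Lee} with~\cite{CGW} & $O(\log^{3/4}K)$\\
two equal parts, $w^-=0$ & $O(\log n)$~\cite{Racke08} & $O(\log^{3/4}n)$\\
$k=O(1)$ prescribed sizes, $w^-=0$ & $O(\log n)$~\cite{Racke08} & $O(\log^{3/4}n)$
\end{tabular}
\vspace{0.1in}
\caption{Polynomial-time ratios with no violation of the sizes.}
\label{tab:ratios}
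\end{table}

Both theorems come from a general result on cuts with an exact side constraint. A \emph{labeling} of a graph with edge capacities is a map $A\colon V\to[k]$, and $\delta(A)$ is the total capacity of the edges whose ends get different labels. For a function $\sigma$ on $V\times[k]$, write $\sigma(A)=\sum_v\sigma(v,A(v))$.
\begin{theorem}\label{thm:main}
Let $G$ be an $n$-vertex graph, let $k\le\log n$ and $2\le N\le2^{\log^3n}$, and let $\sigma\colon V\times[k]\to\ZN$. Given an attainable value $\gamma\in\ZN$, one can find, with high probability and in time polynomial in $N$ and the input size, a labeling $A$ with
\[ \sigma(A)=\gamma\qquad\text{and}\qquad\delta(A)\le O(\log^{3/4}n)\cdot\min\{\delta(A^*)\st\sigma(A^*)=\gamma\}. \]
\end{theorem}
Dynamic programming on a tree meets the constraint exactly but loses a logarithmic factor. We arrange for this loss to affect only a tiny share of the cost. The graph is split into regions, each holding little of the optimal cut (Section~\ref{sec:split}). In each region we compute a distribution on cheap labelings that has the same marginals as a distribution on exact ones. An exchange argument then selects one labeling per region so that the errors cancel exactly (Section~\ref{sec:exchange}). That argument needs \emph{every} labeling in these distributions to have bounded cost. Section~\ref{sec:local} secures this by a reduction to small-set expansion, which is treated in Section~\ref{sec:spectral}.

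In the other direction, a short reduction supports the expectation of Puleo and Milenkovic.
\begin{observation}
A $\rho$-approximation for the size-bounded problem under \textup{(\textsc{m})} gives a $6\rho$-approximation for uniform sparsest cut.
\end{observation}
\begin{proof}
Take a connected graph with integer capacities $c$. Guess the size $s\le n/2$ of the smaller side of a sparsest cut, and let $z$ be the capacity of that cut. Put $w^+=n^2c$, $w^-=1$, and $K=n-s$. The approximate clustering cuts capacity at most $2\rho z$. Its clusters can be grouped into two sides, each of size at least $\min\{s,n/3\}$. The product of their sizes is at least $sn/3$.
\end{proof}
Hence no constant ratio exists under the Small Set Expansion Hypothesis~\cite{RST}. The preprint~\cite{OpenAI} gives the same conclusion assuming only $\mathrm{P}\ne\mathrm{NP}$. We do not close the gap between this lower bound and our ratios.

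\section{A Spectral Algorithm for Small Sets}\label{sec:spectral}
Throughout, $c(Y,Z)$ is the capacity between disjoint vertex sets, $\delta(Z)$ is the capacity leaving $Z$, and $\delta_Q(Z)=c(Z,Q\setminus Z)$ for $Z\subset Q$. A graph as a subscript tells which capacities are meant. Vertex weights extend additively to sets. We assume that $n$ is large, and $\polylog$ stands for $(\log n)^{O(1)}$. \emph{Efficiently} means in randomized polynomial time, with the failure probability made negligible by repetition. Semidefinite programs and matrix exponentials are computed to high precision, and we suppress the resulting errors.

We use three known results.
\begin{fact}[\cite{Racke02,HHR}]\label{fact:tree}
Let $J$ be a graph with $n^{O(1)}$ vertices and integer capacities at most $n^{O(1)}$. One can efficiently build a rooted tree of height $O(\log n)$ with leaf set $V(J)$ and the following property. Give the edge above a node $v$ the weight $t_v=\delta_J(\text{leaves below }v)$. For a labeling $A$ of all nodes, let $t(A)$ be the weight of the tree edges it cuts. Then $\delta_J(A)\le t(A)$, and every labeling of $V(J)$ has an extension with $t(A)\le L\,\delta_J(A)$, where $L=\polylog$.
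\end{fact}
We call this a \emph{cut tree} of $J$. The statement for $k$ labels follows from the usual one for two labels by isolating each label in turn.
\begin{fact}[\cite{ARV}]\label{fact:arv}
For nonnegative integer vertex weights $f\le n^{O(1)}$, the minimum of $\delta(Z)/\min\{f(Z),f(V\setminus Z)\}$ can be efficiently approximated within a factor $\alpha=O(\sqrt{\log n})$.
\end{fact}
\begin{fact}[\cite{CNR}]\label{fact:cnr}
Suppose $d(u,v)=\|x_u-x_v\|^2$ is a metric on a finite set of vectors, and its balls of radius $1$ have at most $M\ge2$ points. There is a map $g$ into Hilbert space such that $\|g(u)-g(v)\|\le O(\sqrt{\log M})\,d(u,v)$ always, and $\|g(u)-g(v)\|\ge1$ whenever $d(u,v)\ge1/64$.
\end{fact}
Indeed, for each $r>0$, Chang, Naor, and Ren construct a random set $Z$ with the following property. If $d(u,v)\ge r$, then with constant probability $u\in Z$ and $d(v,Z)=\Omega\bigl(r/\sqrt{1+\log|B(v,O(r))|}\bigr)$. Take $r$ to be a small constant and $g(u)$ to be a multiple of the random variable $d(u,Z)$.

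For weights $0\le y\le\nu$ and a function $f\ge0$, put
\[ Y(f)=\sum_uy_uf(u)^2,\qquad\|f\|_1=\sum_u\nu_uf(u),\qquad\tv(f)=\sum_{uv}c_{uv}|f(u)^2-f(v)^2|. \]
\begin{observation}\label{obs:sweep}
If $\tv(f)/\psi+\|f\|_1^2/S<Y(f)$, then some level set $Z$ of $f$ has $y(Z)>0$, $\nu(Z)\le2S$, and $\delta(Z)\le2\psi\,y(Z)$.
\end{observation}
\begin{proof}
Let $Z_a=\{f^2>a\}$ and $\sqrt{a_0}=Y(f)/(2\|f\|_1)$. For $a\ge a_0$ we have $\nu(Z_a)\le\|f\|_1/\sqrt{a_0}\le2S$. Also $\int_{a_0}^\infty y(Z_a)\,da\ge Y(f)-\sqrt{a_0}\|f\|_1=Y(f)/2$, while $\int_{a_0}^\infty\delta(Z_a)\,da\le\tv(f)$.
\end{proof}
The next lemma rounds the relaxation of Bansal et al.~\cite{Bansal}. It uses the trace argument of Arora, Barak, and Steurer~\cite{ABS} to come within a factor $e^{\sqrt{\ln M}}$ of the desired size. A Gaussian projection removes that factor.
\begin{lemma}\label{lem:sse}
Let $s,\phi>0$ and $3\le M\le n^{O(1)}$. Let a graph have vertex weights $0\le y\le\nu$ with $\nu_u\ge s/M$ for all $u$. Suppose a nonempty set $Z^*$ has $\nu(Z^*)\le\min\{s,2y(Z^*)\}$ and $\delta(Z^*)\le\phi\,y(Z^*)$. Then one can efficiently find a set $Z$ with
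\[ y(Z)>0,\qquad\nu(Z)=O(s),\qquad\delta(Z)\le O(\log^{3/4}M)\,\phi\,y(Z). \]
\end{lemma}
\begin{proof}
\textbf{The relaxation.} Find vectors $x_u$ such that squared distance $d$ is a metric on these vectors together with the origin, and
\begin{gather*}
\sum_uy_u\|x_u\|^2=1,\qquad\sum_u\nu_u\|x_u\|^2\le2,\qquad\sum_ec_ed_e\le\phi,\\
\sum_v\nu_v\langle x_u,x_v\rangle\le s\|x_u\|^2\quad\text{for all }u.
\end{gather*}
A multiple of the indicator of $Z^*$ is feasible. The triangle inequalities give $\langle x_u,x_v\rangle\ge0$ and $\bigl|\|x_u\|^2-\|x_v\|^2\bigr|\le d(u,v)$.

Let $W_a=\{u\st a\le\|x_u\|^2<2a\}$. Over $a>0$, the integral of $y(W_a)$ is $1/2$, that of $\nu(W_a)$ is at most $1$, and that of $\delta(W_a)+\sum_{e\subset W_a}c_ed_e/a$ is at most $3\phi$. Choosing a suitable $a$ and rescaling the vectors, we get a nonempty set $W$ on which $1\le\|x_u\|^2<2$ and
\[ \nu(W)+\frac1\phi\Bigl(\delta(W)+\sum_{e\subset W}c_ed_e\Bigr)\le8y(W). \]
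If $u,v\in W$ and $d(u,v)\le1$, then $\langle x_u,x_v\rangle\ge1/2$. So each ball of radius $1$ in $W$ has $\nu$-weight at most $4s$, and hence at most $4M$ points.

\textbf{A Lipschitz approximation.} Take $g$ from Fact~\ref{fact:cnr}, and a maximal subset of $W$ whose images are at pairwise distance at least $1/24$. On this subset the map $g(u)\mapsto x_u$ is $3$-Lipschitz, because $\|x_u-x_v\|\le2$ always and $\|x_u-x_v\|\le1/8$ when $\|g(u)-g(v)\|<1$. Extend this map by Kirszbraun's theorem and compose it with $g$. The resulting map $F$ satisfies
\[ \|F(u)-x_u\|\le\tfrac14,\qquad\|F(u)-F(v)\|\le O(\sqrt{\log M})\,d(u,v)\qquad(u,v\in W). \]
Such an $F$ can be found by a second semidefinite program. Fix positive lengths $\ell_{uv}\ge\|F(u)-F(v)\|$ and a number $\Phi=O(\phi\sqrt{\log M})$ such that $\delta(W)$ and $\sum_{e\subset W}c_e\ell_e$ are both at most $\Phi y(W)$. Put $j=\sqrt{\ln M}$ and $\nu'_u=\nu_u+\Phi^{-1}\sum_{v\in W}c_{uv}\ell_{uv}$. Then $\nu'(W)\le10y(W)$.

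\textbf{Pieces of weight $O(se^j)$.} Let $W'\subset W$ have $y(W')\ge y(W)/2$, and define
\[ \mathcal E(f)=\sum_{uv\subset W'}\frac{c_{uv}}{\ell_{uv}}\|f(u)-f(v)\|^2. \]
Then $\mathcal E(F)\le2\Phi\nu(W')$. In $L^2(W',\nu)$, let $\Pi$ project onto the eigenfunctions of this form with eigenvalue at most $32\Phi$, and let $r$ be its rank. Both $\|(I-\Pi)F\|^2$ and $\|x-F\|^2$ are at most $\nu(W')/16$. Therefore $\|\Pi x\|^2\ge\frac34\nu(W')$. On the other hand, each scalar function $f$ of norm $1$ satisfies
\[ \Bigl\|\sum_u\nu_uf(u)x_u\Bigr\|^2\le\sum_u\nu_uf(u)^2\sum_v\nu_v\langle x_u,x_v\rangle\le2s. \]
It follows that $r\ge\nu(W')/(3s)\ge|W'|/(3M)$.

Now let $\mathcal L$ be the operator of $\mathcal E$ in $L^2(W',\nu')$. Since $\nu'\ge\nu$, it also has at least $r$ eigenvalues at most $32\Phi$. Let $T(a)=\operatorname{tr}e^{-a\mathcal L}$, and take $a=j/(32\Phi)$. Then $T(a)\ge re^{-j}$ and $T(0)\le3Mr$. As $\ln T$ is convex,
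\[ -T'(a)/T(a)\le(\ln(3M)+j)/a=O(j\Phi). \]
The functions $f_z=e^{-a\mathcal L/2}(\mathbf 1_z/\sqrt{\nu'_z})$, for $z\in W'$, are nonnegative. With norms taken with respect to $\nu'$,
\[ \sum_z\|f_z\|_2^2=T(a),\qquad\sum_z\mathcal E(f_z)=-T'(a),\qquad\sum_z\|f_z\|_1^2=\nu'(W')=O(se^j)\,T(a). \]
In the graph induced by $W'$, Cauchy--Schwarz gives $\tv(f)^2\le2\Phi\,\mathcal E(f)\|f\|_2^2$. Hence $\sum_z\tv(f_z)=O(\sqrt j\,\Phi)\,T(a)$. Observation~\ref{obs:sweep}, with both weights equal to $\nu'$, thus applies to some $f_z$. It yields a nonempty $U\subset W'$ with $\nu'(U)=O(se^j)$ and $\delta_{W'}(U)=O(\sqrt j\,\Phi)\,\nu'(U)$.

Starting from $W'=W$, remove such pieces until half of $y(W)$ is gone. Their boundaries in the whole graph total $O(\sqrt j\,\Phi)\,y(W)$. By averaging, one piece $U$ satisfies
\[ \nu(U)=O(y(U)),\qquad\delta(U)+\sqrt j\sum_{e\subset U}c_e\ell_e=O(\sqrt j\,\Phi)\,y(U). \]

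\textbf{Removing the factor $e^j$.} Let $\chi$ be a standard Gaussian vector. Define $f(u)=\exp\bigl(\sqrt{8j}\langle\chi,F(u)\rangle-8j\|F(u)\|^2\bigr)$ on $U$, and $f=0$ elsewhere. For $u,v\in U$,
\[ \ex f(u)f(v)=\exp(-4j\|F(u)-F(v)\|^2). \]
Thus $\ex Y(f)=y(U)$. By Cauchy--Schwarz, $\ex|f(u)^2-f(v)^2|\le2\sqrt{8j}\,\ell_{uv}$, so $\ex\tv(f)=O(\sqrt j\,\Phi)\,y(U)$. If $d(u,v)>1$ then $\|F(u)-F(v)\|\ge1/2$. Returning to the weights $\nu$, we get
\[ \ex\|f\|_1^2\le\nu(U)\bigl(4s+e^{-j}\nu(U)\bigr)=O(s)\,y(U). \]
So for suitable $\psi=O(\sqrt j\,\Phi)$ and $S=O(s)$, the variable $Y(f)-\tv(f)/\psi-\|f\|_1^2/S$ has mean at least $y(U)/2$. It is at most $Y(f)$, and $\ex Y(f)^2\le e^{O(j)}y(U)^2$. It is therefore positive with probability $e^{-O(j)}$. We sample until this happens and apply Observation~\ref{obs:sweep}. Finally, $\sqrt j\,\Phi=O(\phi\log^{3/4}M)$.
\end{proof}
From now on, $\beta=O(\log^{3/4}n)$ denotes the factor in Lemma~\ref{lem:sse} when $M$ is a sufficiently large power of $n$. We take $\beta\ge1$.

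\section{A Local-Search Algorithm for Labelings of Bounded Cost}\label{sec:local}
Given rewards $\theta\colon V\times[k]\to\mathbb Q$ of either sign, we want a labeling with large $\theta(A)-\delta(A)$. By itself this is uniform metric labeling~\cite{KT}. The difficulty is that we must also bound $\delta(A)$.
\begin{assumption}\label{asu:tree}
The graph $H$ has $n^{O(1)}$ vertices and integer capacities at most $n^{O(1)}$. We are given a rooted tree on $V(H)$ of height at most $h=O(\log n)$. The edge from each $v$ to its parent has capacity at least $\delta(C_v)/P$ in $H$, where $C_v$ is the subtree of $v$ and $P=\polylog$.
\end{assumption}
\begin{proposition}\label{prop:oracle}
Under Assumption~\ref{asu:tree}, let $1\le B\le n^{O(1)}$, and let $D$ be an unknown labeling with $\delta(D)\le B$. Given $\theta$ and $B$, one can efficiently find a labeling $A$ with
\[ \delta(A)\le\polylog\cdot B\qquad\text{and}\qquad\theta(A)-\delta(A)\ge\theta(D)-O(\beta B). \]
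\end{proposition}
Tree edges of capacity above $B$ are not cut by $D$, so we contract them. Afterwards $\delta(C_v)\le PB$ for every $v$.

Say that a vertex set has \emph{width} at most $w$ if it has an ordering in which every initial segment $I$ satisfies $\delta(I)\le w$. We first break $H$ into blocks in which every set with a small boundary that avoids the center has small width.
\begin{lemma}\label{lem:blocks}
One can efficiently sample sets $X_v$ with $v\in X_v\subset C_v$, and graphs $H_v$ on $X_v$ with integer capacities at most $n^{O(1)}$, such that each nonroot vertex lies in exactly one set $X_v\setminus\{v\}$. Moreover, with $H'$ the union of the graphs $H_v$:
\begin{enumerate}
\item every labeling $A$ has $\delta_H(A)\le\delta_{H'}(A)$ and $\ex\,\delta_{H'}(A)\le10\,\delta_H(A)$;
\item every $Y\subset X_v\setminus\{v\}$ has width at most $\polylog\cdot(\delta_{H_v}(Y)+B)$ in $H_v$.
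\end{enumerate}
\end{lemma}
\begin{proof}
We process the vertices level by level from the bottom. At $v$ we choose $X_v$ among the surviving vertices of $C_v$. The graph $H_v$ is the current graph with everything outside $X_v$ merged into $v$. We then contract $X_v$ into $v$ in the current graph. At the root, $X_v$ consists of all surviving vertices. Each edge of $H$ is thereby replaced by a path in $H'$, so $\delta_H\le\delta_{H'}$.

\textbf{Choosing $X_v$.} Call $X\ni v$ \emph{linked} if no subset of $X$ containing $v$ has a smaller boundary. By max-flow min-cut, there is then a feasible flow $f$ inside $X$ in which each $u\ne v$ sends $c(u,V\setminus X)$ to $v$. A minimum cut computation finds, inside any set containing $v$, a linked set with no larger boundary.

For a linked $X$, choose such a flow $f$ that is acyclic and minimizes $\sum_e\max\{0,|f_e|-c_e/2\}$. Let $X'$ consist of the vertices that can reach $v$ along arcs $ab$ with net flow $f_{ab}<c_{ab}/2$. Every edge from $X\setminus X'$ into $X'$ carries at least half its capacity inward, so $\delta(X')\le2\delta(X)$. Also $|f_e|\le c_e/2$ inside $X'$. Otherwise some flow from a vertex $a\in X'$ to $v$ starts on an arc that is more than half full. Rerouting a little of it along the path that puts $a$ in $X'$ would lower the objective.

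Repeating this step gives linked sets $X^0\supseteq\dots\supseteq X^m$, where $m=\lceil\log_2(h+1)\rceil$. They satisfy $\delta(X^i)\le2^iPB$, and the flow for $X^i$ uses at most half of each capacity inside $X^{i+1}$. We take $X_v=X^i$ with probability proportional to $2^i$.

\textbf{The expected cost.} Fix $A$, and consider its restriction to the surviving vertices. Let $a_i$ be the capacity it cuts inside $X^i$. Let $p_i$ be the capacity leaving $X^i$ from vertices whose label differs from $A(v)$. The flow sent by those vertices must cross cut edges. Hence $p_i\le a_i-a_{i+1}/2$ for $i<m$, and $p_m\le a_m$. It follows that
\[ \sum_i2^ia_i\le a_0+4\sum_i2^i(a_i-p_i),\qquad\text{so}\qquad\ex\,a_i\le\frac{a_0}{h+1}+4\,\ex(a_i-p_i). \]
The block $H_v$ costs $a_i+p_i\le2a_i$, and the contraction lowers the current cost of $A$ by at least $a_i-p_i\ge0$. The same bounds hold at the root, where $p_i=0$. The decreases total at most $\delta_H(A)$, and the values $a_0$ on any one level also total at most $\delta_H(A)$. This proves (1).

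\textbf{The width.} Suppose that, when $v$ is reached, the surviving part of each child subtree has width at most $w$. Let $Y$ be a set of surviving vertices of $C_v\setminus\{v\}$. Order it child by child, using the given orderings.

Undo the contractions for a moment. Then $Y$ is covered by the subtrees $C_a$ for which $a\in Y$ and the parent of $a$ is not in $Y$. By Assumption~\ref{asu:tree}, their boundaries total at most $P\delta(Y)$. This bounds the capacity of the edges of $Y$ that join different child subtrees. So $Y$ has width at most $w+(P+1)\delta(Y)$.

Apply this to the surviving vertices of $C_v\setminus X_v$, whose boundary is at most $(2^m+1)PB$, and place $v$ last. We see that $w$ grows by at most $\polylog\cdot B$ per level. Applying the same bound to $Y\subset X_v\setminus\{v\}$ proves (2).
\end{proof}
Small width lets us apply Lemma~\ref{lem:sse} to rewards of either sign.
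\begin{lemma}\label{lem:signed}
Let $J$ be a graph on $Y\cup\{r\}$ in which each vertex of $Y$ is joined to $r$ with capacity at least $n^{-O(1)}$. Let $\vartheta\colon Y\to\mathbb Q$ and $w\le n^{O(1)}$. Suppose some $Z^*\subset Y$ of width at most $w$ has $\vartheta(Z^*)>16\beta\,\delta(Z^*)$. Then one can efficiently find a nonempty $Z\subset Y$ with $\vartheta(Z)\ge2\delta(Z)$ and $\delta(Z)=O(\beta w)$.
\end{lemma}
\begin{proof}
Let $Q\subset Y$ maximize $\vartheta(Q)-4\delta(Q)$; this is a minimum cut problem. For $u\in Q$, let $o(u)$ be the capacity from $u$ to the outside of $Q$. Comparing $Q$ with $Q\setminus Z$ gives $\vartheta(Z)-4o(Z)+4\delta_Q(Z)\ge0$ for all $Z\subset Q$. By max-flow min-cut, a flow inside $Q$ with capacities $4c$ turns the supplies $\vartheta-4o$ into nonnegative excesses $\vartheta'$. Thus
\[ |\vartheta(Z)-4o(Z)-\vartheta'(Z)|\le4\delta_Q(Z)\qquad(Z\subset Q). \]
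With $\nu=\vartheta'+o$, this implies
\[ \vartheta(Z)-2\delta(Z)\ge\nu(Z)-6\delta_Q(Z),\qquad\vartheta(Z)-4\delta(Z)\le\nu(Z). \]
Put $s=48\beta w$. Any nonempty $Z\subset Q$ with $\nu(Z)=O(s)$ and $\delta_Q(Z)\le\nu(Z)/12$ is therefore a valid output.

Let $Z_0=Z^*\cap Q$. By submodularity of $\delta$ and the choice of $Q$,
\[ \nu(Z_0)\ge\vartheta(Z_0)-4\delta(Z_0)\ge\vartheta(Z^*)-4\delta(Z^*)>12\beta\,\delta_Q(Z_0). \]
Every interval in the ordering of $Z^*$ has boundary at most $2w$. If some $u\in Z_0$ has $\nu_u>s/2$, then $\{u\}$ is a valid output, and we test all singletons. Otherwise, either $\nu(Z_0)\le s$, or some interval meets $Q$ in a set of $\nu$-weight between $s/2$ and $s$. In both cases there is a nonempty $Z_1\subset Q$ with $\nu(Z_1)\le s$ and $\delta_Q(Z_1)\le\nu(Z_1)/(12\beta)$. Apply Lemma~\ref{lem:sse} to the graph induced by $Q$, with $y=\nu$.
\end{proof}
\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
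Sample $H'$ from Lemma~\ref{lem:blocks}, and write $\cost=\delta_{H'}$. With probability at least $1/2$ we have $\cost(D)\le20B$. We assume this, since we can repeat and keep the best output. Let $n'=|V(H)|$ and $F_\lambda=\theta-\lambda\cost$, and put
\[ \eta=\frac1{2h},\quad\lambda_j=2-2\eta j,\quad\epsilon=\frac\eta{64\beta},\quad B_1=\frac{20LB}\eta,\quad B_2=\frac{4B_1}\eta. \]
A further bound $B_3=\polylog\cdot B$, with $B_3\ge B_2$, is fixed below.

Define $V_v=\{v\}\cup\bigcup_{u\in X_v\setminus\{v\}}V_u$, and let $D_v$ be the restriction of $D$ to $V_v$. Working upward, we compute for each $v$ and each label $i$ a list of labelings of $V_v$ that give $v$ the label $i$. For each value of $\cost$ we keep only a member with the largest $\theta$. If $v$ has height $j$ in the tree, let $A_{v,i}$ maximize $F_{\lambda_j}$ among the members of cost at most $jB_3$. We maintain two properties for $i=D(v)$:
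\begin{enumerate}
\item[(a)] some member $A$ has $\theta(A)\ge\theta(D_v)$ and $\cost(A)\le L\cost(D_v)$;
\item[(b)] $F_{\lambda_j}(A_{v,i})\ge\theta(D_v)-68\beta\cost(D_v)-(|V_v|-1)/n'$.
\end{enumerate}
Both are trivial at the leaves. At the root, (b) proves the proposition.

At $v$, we first run a dynamic program on a cut tree of $H_v$. For each integer budget, it labels the cut tree and chooses a consistent list member for each $u\in X_v\setminus\{v\}$. It maximizes $\theta$ subject to the tree cost plus the members' costs being within the budget. We add the results to the list of $v$, which gives (a).

For (b), let $b_u(i)=\cost(A_{u,i})$. We identify a labeling $A$ of $X_v$ with its extension by the labelings $A_{u,A(u)}$. Let $\hat D$ be obtained in this way from the restriction of $D$ to $X_v$.

\smallskip
\caze{1}{$\sum_ub_u(D(u))>B_1$.} Choose a set of vertices $u$ over which the sum, call it $b$, lies in $(B_1,B_1+(j-1)B_3]$. Use $A_{u,D(u)}$ for these vertices, and the members from (a) for the others. The dynamic program finds a labeling with at least as much reward and with cost at most $b+20LB\le jB_3$. Lowering the multiplier from $\lambda_{j-1}$ to $\lambda_j$ gains $2\eta b\ge40LB$, which pays for the extra cost $20LB$. So (b) follows from (b) at the chosen vertices.

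\smallskip
\caze{2}{$\sum_ub_u(D(u))\le B_1$.} To cover this case we add one more labeling to the list. It is found by local search with the expansion moves of~\cite{BVZ}, keeping the label of $v$ fixed. Put $\lambda=\lambda_j+\eta$. We start from the output of the dynamic program with budget $2B_1$, restricted to the members $A_{u,i}$. This labeling has $F_\lambda\ge\theta(\hat D)-4B_1$.

Let $A$ be the current labeling and $i$ a label. Let $Y=\{u\in X_v\setminus\{v\}\st A(u)\ne i\}$. For $Z\subset Y$, let $A^Z$ result from relabeling $Z$ with $i$. There is an explicit additive function $\vartheta_i$ with
\begin{equation}\label{eq:move}
2\vartheta_i(Z)-2\delta_Y(Z)\le F_\lambda(A^Z)-F_\lambda(A)\le2\vartheta_i(Z).
\end{equation}
Indeed, all changes are additive in $Z$ except those on edges inside $Y$. If such an edge is cut by $A$, we credit half of its removal to each end. The remaining error comes only from edges between $Z$ and $Y\setminus Z$.

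Let $J_i$ be the subgraph of $H_v$ induced by $Y$, together with a new vertex joined to each $u\in Y$ with capacity
\[ \epsilon\bigl(c(u,X_v\setminus Y)+b_u(i)+1/n'\bigr). \]
We apply Lemma~\ref{lem:signed} to $J_i$ and $\vartheta_i$, with a value $w=\polylog\cdot B$ given below. If it returns a set $Z$, we move to $A^Z$. By \eqref{eq:move}, this raises $F_\lambda$ by at least $2\delta_{J_i}(Z)\ge\epsilon/n'$. It raises the cost by at most $\delta_{J_i}(Z)/\epsilon=O(\beta w/\epsilon)$.

We stop when the cost exceeds $B_2$, when $F_\lambda$ has risen by $4B_1$, or when no label gives a move. This takes polynomially many steps. The final cost is at most $B_3:=B_2+O(\beta w/\epsilon)$. In the first two events, $F_{\lambda-\eta}(A)\ge\theta(\hat D)\ge F_{\lambda+\eta}(\hat D)$.

In the third event, let $Z_i=\{u\in X_v\st D(u)=i\ne A(u)\}$ and $\Delta=\delta_{H_v}(D)$. Every edge of $H_v$ leaving $Z_i$ is cut by $A$ or by $D$, and it is cut by $D$ if it lies inside $Y$. Hence
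\begin{equation}\label{eq:sumJ}
\sum_i\delta_{J_i}(Z_i)\le2\Delta+\epsilon\bigl(2\cost(A)+2\cost(\hat D)+(|X_v|-1)/n'\bigr).
\end{equation}
Both $A$ and $\hat D$ have cost at most $B_2$. By Lemma~\ref{lem:blocks}(2), each $Z_i$ has width at most $\polylog\cdot B_2$ in $J_i$. This is our choice of $w$, and it does not depend on $B_3$. Since no move was found, $\vartheta_i(Z_i)\le16\beta\,\delta_{J_i}(Z_i)$ for every $i$.

Now sum the effects of the $k$ moves $A\mapsto A^{Z_i}$. An edge not cut by $D$ is affected by at most one move, which leaves it uncut. An edge cut by $D$ is affected by at most two. Therefore
\[ F_\lambda(\hat D)-F_\lambda(A)\le\lambda\Delta+\sum_i\bigl(F_\lambda(A^{Z_i})-F_\lambda(A)\bigr)\le2\Delta+32\beta\sum_i\delta_{J_i}(Z_i). \]
Substituting \eqref{eq:sumJ}, we find that in all three events
\[ F_{\lambda_j}(A)\ge F_{\lambda_{j-1}}(\hat D)-66\beta\Delta-(|X_v|-1)/n'. \]
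Finally, $F_{\lambda_{j-1}}(\hat D)\ge\theta(v,D(v))-2\Delta+\sum_uF_{\lambda_{j-1}}(A_{u,D(u)})$. So (b) at the vertices $u\in X_v\setminus\{v\}$ gives (b) at $v$.
\end{proof}

\section{An Exchange Argument}\label{sec:exchange}
This section turns agreement of marginals into exact equality. The proof combines Shapley--Folkman rounding with two tools from additive combinatorics, dissociated sets and Bogolyubov's Fourier argument (see~\cite{TV}). It is used only in the analysis.
\begin{assumption}\label{asu:exchange}
We have a finite family of rooted trees $T_R$ of height at most $h\ge1$. Each has edge weights $t_v\ge0$ and values $\sigma(v,i)\in\ZN$. Each also has two distributions $\pi^0_R$ and $\pi_R$ on labelings of its nodes, such that:
\begin{itemize}
\item the label of each node has the same distribution under $\pi^0_R$ and $\pi_R$;
\item $t(A)\le M_R$ on the support of both distributions, where $M_R>0$;
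\item $\sigma(A)=\gamma_R$ on the support of $\pi^0_R$.
\end{itemize}
A labeling is \emph{admissible} if each node has a label that it takes with positive probability. Each admissible labeling has a price with $0\le\price(A)\le t(A)$.
\end{assumption}
\begin{lemma}\label{lem:exchange}
Under Assumption~\ref{asu:exchange}, for every $\kappa\in(0,1)$ there are admissible labelings $A_R$ with $\sum_R\sigma(A_R)=\sum_R\gamma_R$ and
\[ \sum_R\price(A_R)\le\sum_R\ex_{\pi_R}\price+\kappa\sum_RM_R+O\bigl(\kappa^{-2}(h\log N)^{O(1)}\bigr)\max_RM_R. \]
\end{lemma}
\begin{proof}
We drop the index $R$ when working in one tree. Contract the edges of weight above $M$, which no labeling in either support cuts. Fix $A^0$ in the support of $\pi^0$, and subtract $\sigma(v,A^0(v))$ from each $\sigma(v,i)$. Now $\gamma_R=0$.

For a node set $Z$, let $t(Z)$ be the weight of the edges leaving $Z$, and let $\sigma(D|Z)=\sum_{v\in Z}\sigma(v,D(v))$. We use the same notation for other functions of $(v,i)$. The \emph{patch} of $D$ on $Z$ is the labeling equal to $D$ on $Z$ and to $A^0$ elsewhere. Its value is $\sigma(D|Z)$.

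A \emph{fragment} is a pair $D|Z$ with $D$ in the support of $\pi^0$ and $t(Z)\le8M$. The patches of $D$ on $Z$ and on its complement have values $\pm\sigma(D|Z)$ and prices at most $10M$.

Let $d=\lfloor\log_2N\rfloor$, $\zeta'=1/(40d)$, and $\zeta=\kappa/(Cd^2h^2)$ for a large constant $C$. Write $\langle a\rangle\in(-\frac12,\frac12]$ for the residue of $a$ modulo $1$.

\textbf{The reserve.} A family in $\ZN$ is \emph{dissociated} if its subset sums are distinct, in which case it has at most $d$ members. Choose a maximal family of fragments from distinct trees whose values are dissociated, and \emph{reserve} those trees. Do this $m=\lceil d^2\zeta^{-2}\ln N\rceil$ times, each time among the unreserved trees. At most $md$ trees are reserved. By maximality, the value of any fragment of an unreserved tree is a $\{0,\pm1\}$-combination of the values in each of the $m$ families.

Call $\xi\in\ZN$ \emph{major} if, in some family, every value $b$ has $|\langle\xi b/N\rangle|\le\zeta/d$. We claim that the reserved trees can produce the total value $-z$, at total price at most $10md\max_RM_R$, whenever
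\begin{equation}\label{eq:bohr}
|\langle\xi z/N\rangle|\le1/10\quad\text{for every major }\xi.
\end{equation}
Let each reserved tree independently contribute $0$, $b$, or $-b$ with probabilities $\frac12,\frac14,\frac14$, where $b$ is the value of its fragment. The total equals $-z$ with probability
\[ \frac1N\sum_{\xi}\cos(2\pi\xi z/N)\prod_b\cos^2(\pi\xi b/N). \]
The term $\xi=0$ equals $1$, and the other major terms are nonnegative. Each remaining term has absolute value at most $(1-4\zeta^2/d^2)^m\le1/N$. So the probability is positive, and the claim holds. It remains to label the unreserved trees cheaply with a total value $z$ that satisfies \eqref{eq:bohr}.

\textbf{Major frequencies act linearly.} Fix a major $\xi$ and an unreserved tree. Put $\vartheta(D|Z)=\langle\xi\sigma(D|Z)/N\rangle$, so that $|\vartheta|\le\zeta$ on fragments. Let $D$ be in the support of $\pi^0$, and let $Z_1,Z_2,\dots$ be disjoint with $\sum_jt(Z_j)\le8M$. Every union of these sets gives a fragment. Since $3\zeta<1$, the function $\vartheta(D|\cdot)$ is additive on them. Grouping the sets by sign gives $\sum_j|\vartheta(D|Z_j)|\le2\zeta$. If we only know that each $t(Z_j)\le4M$, greedy packing gives
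\begin{equation}\label{eq:pack}
\sum_j|\vartheta(D|Z_j)|\le2\zeta\Bigl(1+\frac1{4M}\sum_jt(Z_j)\Bigr).
\end{equation}

Let $K_v(D)$ consist of $v$ and those descendants of $v$ joined to it by a path on which $D$ is constant. Working upward, we define real numbers $\theta(v,i)$ so that $\theta(D|K_v(D))=\vartheta(D|K_v(D))$ for all $D$ in the support of $\pi^0$.

Suppose this has been done below $v$. Let $E$ be any labeling with $t(E)\le M$, and put $K=K_v(D)$ and $I=K\cap K_v(E)$. Then $t(I)\le3M$. The set $K\setminus I$ is a disjoint union of sets $K_u(D)$, where $E$ cuts the edge above each $u$, so their boundaries total at most $2M$. By additivity and induction,
\[ \vartheta(D|K)-\theta(D|K\setminus\{v\})=\vartheta(D|I)-\theta(D|I\setminus\{v\}). \]
If $E$ is also in the support of $\pi^0$ and $E(v)=D(v)$, the right side is symmetric in $D$ and $E$. Hence the left side depends only on $v$ and $D(v)$, and we define $\theta(v,D(v))$ to be this number.

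Three properties follow. First, $\theta(D|I)=\vartheta(D|I)$ for every $I$ as above. Second, $\theta(v,i)\equiv\xi\sigma(v,i)/N\pmod1$. Third, adding over the components on which $D$ is constant gives $\theta(D)=\langle\xi\sigma(D)/N\rangle=0$. Since the marginals agree, $\ex_\pi\theta(E)=0$.

\textbf{Cutting a labeling into atoms.} Let $x_{vi}$ be the probability that $v$ has label $i$. Draw $E$ from $\pi$. Independently, for each pair with $x_{vi}>0$, draw $D_{vi}$ from $\pi^0$ conditioned on $v$ having label $i$. Repeatedly take an uncovered node $v$ of least depth, call it a \emph{top}, and cover the \emph{atom}
\[ I_v=K_v(E)\cap K_v(D_{v,E(v)}). \]
The atoms are connected and partition the tree. Each has $t(I_v)\le3M$, and $E$ agrees with $D_{v,E(v)}$ on it. We claim that
\begin{equation}\label{eq:atoms}
\ex\sum_{\text{tops }v}|\theta(E|I_v)|=O(h\zeta).
\end{equation}
Let $a_{vi}\le x_{vi}$ be the probability that $v$ is a top and $E(v)=i$. The edge above a nonroot top is cut by $E$ or by $D_{u,E(u)}$, where $u$ is the top of the atom above. For fixed $u$, the labeling $D_{u,E(u)}$ has distribution $\pi^0$, and the subtrees of the nodes $u$ at one depth are disjoint. Hence $\sum_{v,i}a_{vi}t_v\le(h+2)M$, where $t_v=0$ at the root.

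Let $E_{vi}$ be an independent labeling distributed as $E$ given that $v$ is a top and $E(v)=i$. This event and $E$ are jointly independent of $D_{vi}$. So the terms of \eqref{eq:atoms} at one depth have the same expectation as the following sum. Draw a single $D$ from $\pi^0$. Mark each $v$ at that depth with probability $a_{v,D(v)}/x_{v,D(v)}$. Add up $|\vartheta(D|Z_v)|$ over the marked nodes, where $Z_v=K_v(E_{v,D(v)})\cap K_v(D)$.

The sets $Z_v$ are disjoint. Their expected total boundary is at most $2M+\sum a_{vi}t_v$, where the sum runs over the nodes at this depth. Applying \eqref{eq:pack} and adding over all depths proves \eqref{eq:atoms}.

\textbf{Few frequencies suffice.} Consider all fragments of all unreserved trees. Each value is a $\{0,\pm1\}$-combination of a fixed maximal dissociated set of these values. Since $(d+1)\zeta<1$, the function $\vartheta_\xi$ obeys the same relations for every major $\xi$. So the functions $\vartheta_\xi$ span a space of dimension at most $d$. Choose a basis $\vartheta_{\xi_1},\vartheta_{\xi_2},\dots$ of maximum volume among them. By Cramer's rule, each $\vartheta_\xi$ is a combination of the basis with coefficients in $[-1,1]$.

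Give each union $Z$ of atoms the vector $(\theta_{\xi_j}(E|Z))_j$, and measure vectors in the $\ell_1$ norm. Suppose we choose a patch on such a union in every unreserved tree. If the vectors sum to one of norm at most $1/10$, then \eqref{eq:bohr} holds.

\textbf{Rounding.} Each atom has norm at most $d\zeta\le\zeta'$. Let $S$ be the sum of these norms in one tree, so $\ex S=O(dh\zeta)$ by \eqref{eq:atoms}. If $S\le\zeta'$, we record $E$ as an \emph{option}. Otherwise, list the atoms in depth-first order and split the list into at most $2S/\zeta'$ runs, each of total norm at most $2\zeta'$. Record the patch of $E$ on each run as an option. The edges leaving an initial segment of the list all touch its last atom or an ancestor of that atom. So each of these patches has price $O(hM)$.

Weight each option by the expected number of times it is recorded. The total weight is at least $1$, and the weighted sum of the vectors is zero. After normalizing, we have a distribution on options with mean vector zero and mean price at most
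\[ \ex_\pi\price+O(dh\zeta/\zeta')\cdot O(hM)\le\ex_\pi\price+\kappa M. \]
Now minimize the total mean price over all choices of one distribution on options per tree, subject to the mean vectors summing to zero. In a basic optimal solution, at most $d$ trees use more than one option. Give each of them the cheapest option it uses. The price does not rise, and the sum of the vectors has norm at most $4d\zeta'=1/10$. The reserve supplies the rest.
\end{proof}

\section{A Splitting Algorithm}\label{sec:split}
We now prove Theorem~\ref{thm:main}. Fix an optimal labeling $A^*$. If $\delta(A^*)=0$, dynamic programming over the components solves the problem. Otherwise, guess the largest capacity $c^*$ that $A^*$ cuts, and give every pair $e$ the capacity $\min\{\lfloor n^2c_e/c^*\rfloor+1,n^5\}$. Let $\opt$ denote the new cost of $A^*$, so that $n^2\le\opt\le n^4$. A labeling of new cost $O(\opt\log n)$ cuts no truncated edge. The rounding therefore loses only a factor $2$.

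A \emph{region} is a set $R\subset V$ together with some \emph{pins}. A pin is an edge from $R$ to one of $k$ terminals, where terminal $i$ always has label $i$. For a labeling $A$ of $R$, let $p_R(A)$ be the capacity of the cut pins, and put $g_R(A)=\delta_{G[R]}(A)+p_R(A)$. We write $m_R=\delta_{G[R]}(A^*)$.

To \emph{split} $R$ into $R_0$ and $R_1$ \emph{with label $i$}, replace each edge $uv$ between the two sides by pins of the same capacity from $u$ and from $v$ to terminal $i$. Then $g_R\le g_{R_0}+g_{R_1}$. The next lemma finds cheap splits. It adapts the construction of well-linked separators in~\cite{RS}.
\begin{lemma}\label{lem:cut}
Let $|R|\ge2$, and let $\omega$ be positive weights on the edges of $G[R]$. One can efficiently partition $R$ into $R_0$ and $R_1$ so that each side spans at most $2/3$ of the $\omega$-weight. Moreover, for some label, the split raises the cost of $A^*$ by at most $4\alpha m_R$.
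\end{lemma}
\begin{proof}
Give each vertex half the $\omega$-weight of its edges. We maintain an edge set $F$ whose removal leaves components of at most half the total weight. Initially $F$ contains all edges. Let $f(u)$ be the capacity of the edges of $F$ at $u$.

Suppose Fact~\ref{fact:arv} finds a set $Z$ with $\delta_R(Z)<\frac12\min\{f(Z),f(R\setminus Z)\}$. We may take $Z$ to be the side of smaller weight. Replace the edges of $F$ that touch $Z$ by the edges leaving $Z$. This preserves the invariant and lowers the capacity of $F$, so it happens polynomially many times. At the end, $f(Z)\le2\alpha\,\delta_R(Z)$ whenever $f(Z)\le f(R)/2$.

Group the components into two sides, each with at most $2/3$ of the weight. Let $i$ be the label whose class under $A^*$ has the largest $f$-weight. The new pins cost at most the $f$-weight of the other classes, which is at most $2\alpha\cdot2m_R$.
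\end{proof}
A \emph{table} for a region stores, for each value in $\ZN$, the cheapest labeling with that value found so far. Algorithm~\ref{alg:split} builds tables recursively from the \emph{base tables} of Lemma~\ref{lem:base} below. Put $q=(\log n)^{1/5}$. We start with $R=V$, no pins, and $\omega\equiv1$. Along any branch we allow $O(\log n)$ calls, of which $O(q\log\log n)$ may be splits. The number of calls is then $5^{O(\log n)}k^{O(q\log\log n)}=n^{O(1)}$.
\begin{algorithm}
\caption{Compute a table for a region $R$ with edge weights $\omega$.}
\label{alg:split}
\begin{algorithmic}
\STATE{Compute the base table of $R$.}
\IF{$|R|\ge2$ and the limits on the branch have not been reached}
\STATE{Compute $R_0,R_1$ by Lemma~\ref{lem:cut}.}
\STATE{\emph{Reset:} recurse on $R$ with $\omega\equiv1$.}
\STATE{\emph{Focus:} for $b=0,1$, recurse on $R$ with $\omega$ halved on the edges not inside $R_b$.}
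\STATE{\emph{Split:} for each label, split $R$, recurse on both sides with $\omega$ restricted, and combine the two tables in all ways.}
\ENDIF
\STATE{For each value, keep the labeling with least $g_R$ among all those obtained.}
\end{algorithmic}
\end{algorithm}

A \emph{plan} chooses at each call whether to stop, to reset, to focus on one side, or to split with one label and continue on both sides. Its final regions partition $V$. Take any one entry from the base table of each final region. The table at the root has an entry for the sum of their values that costs no more than the sum of their costs.
\begin{lemma}\label{lem:plan}
For any $\Lambda=\polylog$, and suitable constants in the limits, there is a plan whose final regions satisfy $m_R\le\opt/\Lambda$ and $\sum_Rg_R(A^*)=O(\log^{3/4}n)\opt$.
\end{lemma}
\begin{proof}
At a call, let $m_0$ be the value of $m_R$ at the latest reset on the branch, or at the root if there was none. Apply the first rule that fits:
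\begin{enumerate}
\item if $m_R\le\opt/\Lambda$, stop;
\item if $m_R\le10m_0/q$, reset;
\item if $m_{R_b}>(1-1/q)m_R$ for some $b$, focus on $R_b$;
\item otherwise, split with the label from Lemma~\ref{lem:cut}.
\end{enumerate}
A branch has $O(q\log\Lambda)$ splits and at most $\log\Lambda/\log(q/10)=O(1)$ resets.

Consider $f$ focus steps on a branch with no reset between them, counted from the latest reset or the root. Let $R$ be the region at the last of them, so $m_R>10m_0/q$. In each step, the edges cut by $A^*$ that are halved have capacity less than $m_0/q$. So some edge of $R$ cut by $A^*$ is halved at most $f/10$ times. Each step also multiplies the total weight by at most $5/6$. Thus $2^{-f/10}\le n^2(5/6)^f$, which gives $f=O(\log n)$. The plan therefore respects the limits.

Regions that are split after the same number of earlier splits are disjoint. So the pins add $O(\alpha q\log\Lambda)\opt=O(\log^{3/4}n)\opt$ in total.
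\end{proof}
For a region $R$, let $T_R$ be a cut tree of $G[R]$ together with its pins and terminals. Put $\sigma=0$ on the nodes outside $R$. A labeling of $T_R$ is \emph{proper} if each terminal $i$ has label $i$; in that case $g_R(A)\le t(A)$. Let $\gamma_R$ be the value of $A^*$ on $R$, and let $B_R$ be the least power of two that is at least $1+m_R+g_R(A^*)/\log n$.
\begin{lemma}\label{lem:base}
In time polynomial in $n$ and $N$, one can compute a base table for $R$ with the following properties.
\begin{enumerate}
\item For every labeling $A$ of $R$, the entry for $\sigma(A)$ costs at most $p_R(A)+L\,\delta_{G[R]}(A)$.
\item There are distributions $\pi^0_R,\pi_R$ on proper labelings of $T_R$ that satisfy the three conditions of Assumption~\ref{asu:exchange} with $M_R=P'B_R$, where $P'=\polylog$ does not depend on $R$. For $E$ drawn from $\pi_R$, the entry for $\sigma(E)$ has expected cost at most $g_R(A^*)+O(\beta B_R)$.
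\end{enumerate}
\end{lemma}
\begin{proof}
Dynamic programming on a cut tree of $G[R]$, with the pins as exact leaf costs, gives (1).

For (2), we try all possible values of $\gamma_R$, $B_R$, and $g_R(A^*)$, and describe the correct guess. Let $P=\lceil L\log n\rceil$. Let $H$ be the graph on the nodes of $T_R$ that consists of $G[R]$ and the tree edges, the latter with capacities $t_v/P$. Then $\delta_H(C_v)\le2t_v$, so after scaling by $P$ the graph $H$ satisfies Assumption~\ref{asu:tree}. The labeling $A^*$ has a proper extension $D^*$ with $t(D^*)\le Lg_R(A^*)$. Hence $\delta_H(D^*)\le B_R$.

Let $\mathcal D$ be the set of proper labelings with value $\gamma_R$ and $t\le PB_R$. It contains $D^*$. Let $\mathcal A$ be the set of labelings with $t\le P'B_R$. Since $t\le P\delta_H$, we can choose $P'\ge P$ so that $\mathcal A$ contains every output of Proposition~\ref{prop:oracle}.

Consider the linear program that minimizes $\ex_\pi g_R$ over distributions $\pi^0$ on $\mathcal D$ and $\pi$ on $\mathcal A$ with equal marginals. Here $g_R$ is evaluated on the restriction to $R$. The dual is
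\[ \begin{aligned}
&\underset{\theta,a,a'}{\text{maximize}}&&a-a'\\
&\text{subject to}&&\theta(D)\ge a&&\text{(for all $D\in\mathcal D$)}\\
&&&\theta(E)-g_R(E)\le a'&&\text{(for all $E\in\mathcal A$)}.
\end{aligned} \]
The first family of constraints is separated exactly by dynamic programming on $T_R$. If they all hold, apply Proposition~\ref{prop:oracle} to $H$ with rewards $\theta-p_R$. It returns $E\in\mathcal A$ with
\[ \theta(E)-g_R(E)\ge\theta(D^*)-p_R(D^*)-O(\beta B_R)\ge a-g_R(A^*)-O(\beta B_R). \]
So for a suitable $z=g_R(A^*)+O(\beta B_R)$, we can separate every point with $a-a'\ge z$.

As in~\cite{CV}, the ellipsoid method now produces polynomially many constraints that exclude all such points. The primal restricted to the corresponding labelings has value at most $z$. We solve it and offer every labeling in the support of $\pi$ to the table. These labelings are proper because the marginals agree.
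\end{proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa=1/(LP')$. Choose $\Lambda_1=\polylog$ so that the last term in Lemma~\ref{lem:exchange} is at most $\opt/L$ whenever $\max_RM_R\le P'\opt/\Lambda_1$. Take the plan from Lemma~\ref{lem:plan} with $\Lambda=L\Lambda_1$. Its final regions satisfy $\sum_RB_R=O(\opt)$.

\textbf{Regions with $B_R>\opt/\Lambda_1$.} There are $O(\Lambda_1)$ of these. In each we take the entry for $\gamma_R$. By Lemma~\ref{lem:base}(1), it costs at most $g_R(A^*)+Lm_R\le g_R(A^*)+\opt/\Lambda_1$.

\textbf{The other regions.} Let $\price(A)$ be $1/L$ times the cost of the entry for $\sigma(A)$. Admissible labelings are proper, so Lemma~\ref{lem:base}(1) gives $\price(A)\le g_R(A)\le t(A)$. Lemma~\ref{lem:exchange} yields entries whose values sum to $\sum_R\gamma_R$ and whose costs total at most
\[ \sum_R\bigl(g_R(A^*)+O(\beta B_R)\bigr)+\sum_RB_R+\opt, \]
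where the sums run over these regions.

Together the chosen entries have value $\gamma$ and cost $O(\log^{3/4}n)\opt$. The entry for $\gamma$ at the root is at least as cheap.
\end{proof}

\section{A Clustering Algorithm}
We first reduce (\textsc{m}) to (\textsc{ti}). Let $\opt$ be the optimum of the given constrained instance. The weights $(\min\{w^+,1\},w^-)$ lie in the regime of~\cite{PM}. Their algorithm, run without size bounds, finds a partition $\mathcal P$ of cost at most $5\opt$ under these weights.

Let $\hat w_e=1$ if $\mathcal P$ separates $e$, and $\hat w_e=0$ otherwise. Then $\hat w$ satisfies the triangle inequality. For the set $I$ of pairs inside the clusters of any clustering,
\[ \hat w(I)\le w^-(I)+5\opt,\qquad w^-(I)\le\tau\hat w(I)+5\opt. \]
A $\rho$-approximation for $(w^+,\hat w)$ is therefore a $(6\tau\rho+5)$-approximation for $(w^+,w^-)$.

From now on we assume (\textsc{ti}) and use $w^+$ as the capacities. Let $w^-(C)$ be the negative weight inside $C$, and put $w^-_{uu}=0$. For every vertex $u$,
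\begin{equation}\label{eq:center}
w^-(C)\le|C|\sum_{v\in C}w^-_{uv}.
\end{equation}
By averaging, the right side is at most $2w^-(C)$ for some $u\in C$, which we call the \emph{center} of $C$.
\begin{observation}\label{obs:round}
Let $a\colon V\to\mathbb Q_{\ge0}$, and let $C^*$ be an unknown nonempty set. With $n^{O(1)}$ guesses one obtains integer weights $0\le\bar a\le2n^2+1$ and the number $\bar a(C^*)$, such that $\bar a(C)=\bar a(C^*)$ implies $\frac12a(C^*)\le a(C)\le\frac32a(C^*)$.
\end{observation}
\begin{proof}
Guess the largest weight $a^*$ in $C^*$. Put $\bar a(v)=\lceil2na(v)/a^*\rceil$ if $a(v)\le a^*$, reading $0/0$ as $0$, and put $\bar a(v)=2n^2+1$ otherwise. Then guess $\bar a(C^*)\le2n^2$. Equality forces $C$ to avoid the vertices with $a(v)>a^*$, and it gives $|a(C)-a(C^*)|\le a^*/2$.
\end{proof}
By writing integers in base $n^4$, we can combine $r$ equations of this kind into one equation in $\ZN$ with $N=n^{4r}$.
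\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $C_1^*,\dots,C_k^*$ be optimal, and guess their centers $u_i$. For each label $i$, prescribe the size of its class, and impose the equation of Observation~\ref{obs:round} for $a(v)=w^-_{u_iv}$. There are $n^{O(k)}$ guesses, and $N=n^{O(k)}$. Theorem~\ref{thm:main} returns clusters of the prescribed sizes with positive cost $O(\log^{3/4}n)\opt$. By \eqref{eq:center}, their negative cost is at most $3\opt$.
\end{proof}
\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
If $\opt=0$, the components of the positive edges are optimal. Otherwise, guess $z\in[\opt,2\opt]$. A clustering costs $\sum_Cf(C)$, where
\[ f(C)=\tfrac12\delta(C)+w^-(C)+\mu(C)\max\{0,|C|-K'\}. \]

\textbf{From single clusters to a partition.} We use the covering form of the cluster linear program~\cite{clusterLP}, with approximate dual separation as in~\cite{CV,GS}. If $y\ge0$ and $y(V)\ge2z$, then some optimal cluster $C^*$ has $y(C^*)>f(C^*)$. Suppose that for every such $y$ we can find a set $C$ with $f(C)<\rho\,y(C)$. Run the ellipsoid method on the system
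\[ y\ge0,\qquad y(V)\ge2z,\qquad y(C)\le f(C)/\rho\quad\text{for all }C. \]
It proves infeasibility using polynomially many returned sets. By duality, these sets have weights $x_C\ge0$ with $\sum_{C\ni v}x_C\ge1$ for all $v$ and $\sum_Cx_Cf(C)\le2\rho z$.

Give each set an independent exponential clock of rate $x_C$, and assign each vertex to the earliest set containing it, as in~\cite{KT}. A vertex is assigned to $C$ with probability at most $x_C$. A pair is separated with probability at most the total weight of the sets that separate it. The clusters are subsets of returned sets, so the expected cost is at most $4\rho z$.

\textbf{Reducing to $O(K)$ vertices.} We first apply this scheme with $\frac12\delta(C)$ in place of $f(C)$. Guess $Y$ with $Y\le y(C^*)<2Y$. Apply Lemma~\ref{lem:sse} with $\nu_u=y_u+Y/K$, $s=3Y$, $M=3K$, and $\phi=2$. It returns a set $C$ with $y(C)>0$, $|C|=O(K)$, and $\delta(C)=O(\log^{3/4}K)\,y(C)$. We thus partition $V$ into pieces of $O(K)$ vertices while cutting expected positive weight $O(\log^{3/4}K)\opt$. The optimal costs of the pieces, viewed as separate instances, sum to at most $\opt$.

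\textbf{Solving each piece.} In each piece we apply the scheme with the full function $f$. Given $y$, guess the size and the center $u$ of $C^*$. Apply Theorem~\ref{thm:main} with two labels. For the first class we prescribe the size $|C^*|$, and we impose the equations of Observation~\ref{obs:round} for the weights $y$, $\mu$, and $v\mapsto w^-_{uv}$. The resulting set $C$ satisfies
\[ |C|=|C^*|\le K,\qquad y(C)\ge\tfrac12y(C^*),\qquad f(C)=O(\log^{3/4}K)\,f(C^*). \]
So $\rho=O(\log^{3/4}K)$ works, and all resulting clusters have at most $K$ vertices.
\end{proof}

The polynomials in our running times have large degree, so the algorithms are of theoretical interest only. The exponent $3/4$ enters Theorem~\ref{thm:main} only through Lemma~\ref{lem:sse}, and $q$ may be taken to be any small fixed power of $\log n$. Any better factor $\beta$ in that lemma would therefore give ratio $O(\beta+\log^{1/2+\epsilon}n)$ in Theorems~\ref{thm:exact} and~\ref{thm:main}, for every fixed $\epsilon>0$.

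\end{document}
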